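# Polynomial Observers and a Structural Dichotomy for Opacity Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verifying opacity of a discrete-event system is hard even if the system is acyclic or has no cycles other than self-loops. We identify structural restrictions that make it tractable. Consider the transition graph of a system of size $n$, with one edge for each transition. If this graph has at most $k$ independent cycles and no chain of more than $k$ diamonds, then the observer has $n^{O(k^2)}$ states, whatever the events are. The order of the exponent is optimal for the observer and, under the exponential time hypothesis, for every algorithm verifying current-state opacity. We then classify all classes of transition graphs closed under subgraphs, subdivision, and its inverse, allowing any set of initial states. If both parameters are bounded on the class, current-state opacity is decidable in polynomial time. Otherwise it is coNP-hard.

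## 1. Introduction

A system is opaque if an intruder who knows its model and sees some of its events can never be certain of a secret (Mazaré, 2004; Saboori and Hadjicostis, 2007). In current-state opacity, the secret is that the system is now in one of several designated states. Other notions protect the initial state, a past state, or a language. Wu and Lafortune (2013) compare several of them, and Jacob et al. (2016) survey the area.

The standard verification method builds the observer, that is, it applies the subset construction. The problem is PSpace-complete (Cassez et al., 2012), and it has no subexponential algorithm under the exponential time hypothesis, ETH (Balun et al., 2023).

Balun and Masopust (2019) asked whether some restriction on the structure of the system makes the problem tractable. They found that current-state opacity is coNP-complete for acyclic automata. Building on Krötzsch et al. (2017), they also found that it is PSpace-complete if all cycles are self-loops. Their polynomial cases of current-state opacity require a single observable event.

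Automata theory offers positive results that depend on the labels of the transitions. Examples are bounded ambiguity (Stearns and Hunt, 1985) and bounded co-lexicographic width (Cotumaccio and Prezza, 2021). Baburin and Cotterell (2026) ask when determinization is polynomial, and give bounds based on transition monoids. The work closest to ours is that of Kao et al. (2008) on the languages $\{w_1,\dots,w_k\}^*$ and $w_1^*\cdots w_k^*$. They show that the minimal deterministic automata are polynomial for $k=2$ and can be superpolynomial for unbounded $k$. Mika and Szykuła (2021) proved that two universality-type problems for the first language are PSpace-complete.

We measure the transition graph by two numbers: $c$, the number of independent cycles, and $d$, the length of a longest chain of diamonds. A diamond consists of two paths that split and then rejoin. We prove the following for systems of size $n$.

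- If $c,d\le k$, the observer has $n^{O(k^2)}$ states (Theorem 10). The numbers of events, of unobservable transitions, of nondeterministic choices, and of initial states are unrestricted.
- The exponent must be quadratic for the observer and, under ETH, for every algorithm (Theorem 11).
- If all states are reachable and the number of transitions and initial states together exceeds the number of states by at most $k$, the bound improves to $(2+n/k)^{O(k)}$ (Theorem 9).
- Let a class of graphs be closed under subgraphs, subdivision, and its inverse, and let the initial states be arbitrary. Current-state opacity on this class is in PTime if $c$ and $d$ are bounded, and is coNP-hard otherwise (Theorem 15).

The last result answers the question of Balun and Masopust for all such classes. Unless PTime = NP, a polynomial algorithm exists on one of them exactly when the usual observer construction is polynomial on it.

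The main step is to show that, for a fixed observation, all computations pass through a few pairs of a state and a time, unless the observation has a very simple form. The idea of cutting a string where it has no short local period comes from the critical factorization theorem (Césari and Vincent, 1978; Lothaire, 1983, Chapter 8).

## 2. Preliminaries

The *positions* of a string $x$ are $0,\dots,|x|$, and $x[i,j]$ is the factor between positions $i$ and $j$. An occurrence $x[i,j]$ of a string *crosses* position $t$ if $i<t<j$. A number $p\ge1$ is a *period* of $x$ if any two events of $x$ at distance $p$ are equal.

A nonempty string is *primitive* if it is not a power of a shorter string. The *root* of a nonempty string is the prefix whose length is the least period; it is primitive. Strings $uv$ and $vu$ are *conjugate*. A *border* is a nonempty proper prefix that is also a suffix. A primitive string $z$ has $|z|$ distinct conjugates, and the lexicographically least of them has no border (Lothaire, 1983).

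Graphs are finite and directed, and may have loops and parallel edges. A walk may repeat vertices; paths and cycles are simple. *Components* are strongly connected components, and a component is *cyclic* if it contains a cycle. To *subdivide* an edge is to replace it by two consecutive edges through a new vertex. The inverse operation is *smoothing*.

A *discrete-event system* (DES) is a nondeterministic automaton $G=(Q,\Sigma,\delta,I)$ with nonempty sets $Q$ and $\Sigma$, transitions $\delta\subseteq Q\times\Sigma\times Q$, initial states $I\subseteq Q$, and observable events $\Sigma_o\subseteq\Sigma$. Its *size* is $n=|Q|+|\Sigma|+|\delta|$. Its *transition graph* has vertex set $Q$ and one edge for each transition.

The *observation* of a walk is its sequence of observable events. The walk *visits $q$ at position $t$* if one of its prefixes ends in $q$ and has an observation of length $t$. For $x\in\Sigma_o^*$, let
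$$R_x=\{(q,q')\mid \text{some walk from $q$ to $q'$ has observation } x\}.$$
Then $R_{xy}=R_xR_y$. The image $IR_x$ of $I$ under $R_x$ is the *estimate* of $x$, and the estimates are the states of the *observer*. We write $\operatorname{obs}(G)$ for the number of estimates and $\operatorname{mon}(G)$ for the number of relations $R_x$.

We use the following classical result (Rosenblatt, 1957; Schwarz, 1970). Let $R$ be a relation on an $N$-element set, viewed as a graph. For each cyclic component take the greatest common divisor of its cycle lengths, and let $\pi$ be the least common multiple of these numbers ($\pi=1$ if there are none). Then
$$R^{j+\pi}=R^j\qquad\text{for all } j\ge N^2. \tag{1}$$

## 3. Opacity

**Definition 1 (Current-state opacity).** A DES with secret states $Q_S$ and non-secret states $Q_{NS}$ is *current-state opaque* if every estimate that meets $Q_S$ also meets $Q_{NS}$.

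Exploring the observer decides this property in time $\operatorname{obs}(G)\cdot n^{O(1)}$. We study it under restrictions expressed by the following notions.

**Definition 2 (Cycles and diamonds).** The *number of independent cycles* of a graph $H$ is
$$c(H)=\sum_{C}\bigl(|E(C)|-|V(C)|+1\bigr),$$
where $C$ ranges over the components. The *chain of $m$ diamonds* $D_m$ has vertices $u_1,v_1,\dots,u_m,v_m$, two edges from $u_i$ to $v_i$ for every $i$, and one edge from $v_i$ to $u_{i+1}$ for $i<m$. By $d(H)$ we denote the largest $m$ such that $H$ contains a subdivision of $D_m$, or zero if there is no such $m$. For a DES $G$, the numbers $c(G)$ and $d(G)$ refer to its transition graph.

Both numbers are invariant under subdivision and under reversal of all edges. An ear decomposition of the components shows that $H$ has at least $c(H)$ cycles.

**Definition 3 (Topological class).** A class of graphs is *topological* if it is closed under subgraphs, subdivision, and smoothing.

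Such a class restricts how a system branches and loops, but not how long its sequential parts are. Examples are acyclic graphs, planar graphs, graphs with pairwise disjoint cycles, and graphs of treewidth or degree at most $t$, for any $t\ge2$.

The usual binary encoding lets us use many events in lower bounds.

**Lemma 4.** *A DES can be converted in polynomial time into a DES with two observable events and the same unobservable events. The conversion only subdivides edges and adds non-secret states. The result is current-state opaque if and only if the original is, and it has at least as many estimates.*

*Proof.* Give the observable events distinct binary codes of a common length $\ell\ge2$. Replace each observable transition by a walk through new non-secret states that spells its code. An encoded observation has the same estimate as before. Any other observation of length divisible by $\ell$ has the empty estimate. All remaining estimates contain only new states. ∎

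## 4. Size of the Observer

We begin with two lemmas on strings. The first is a standard fact in string matching.

**Lemma 5.** *If three occurrences of $w$ in $x$ cross position $r$, then $x[r-2|z|,r+2|z|]=z^4$ for a conjugate $z$ of the root of $w$.*

*Proof.* Let $p$ be the least period of $w$, and let the occurrences start at $i_1<i_2<i_3$. Then $i_3<r<i_1+|w|$. The differences $i_2-i_1$ and $i_3-i_2$ are periods of $w$, so each is at least $p$, and their sum is less than $|w|$. Consecutive occurrences therefore overlap in more than $p$ events, and $x[i_1,i_3+|w|]$ has period $p$. This factor extends more than $i_3-i_1\ge2p$ events to either side of $r$. ∎

Let $Z$ be a set of primitive strings closed under conjugation. A position $r$ of $x$ is *crowded*, with *witness* $z\in Z$, if $x[r-2|z|,r+2|z|]$ exists and equals $z^4$. All other positions, including $0$ and $|x|$, are *quiet*.

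**Lemma 6.** *If $s<t$ and all positions strictly between $s$ and $t$ are crowded, then $x[s,t]$ is a single event or a factor of a power of a string from $Z$.*

*Proof.* Assume $t\ge s+2$. Choose a position $r$ with $s<r<t$ and a witness $z$ for it so that $p=|z|$ is as large as possible. Extend $x[r-2p,r+2p]$ to a maximal factor $x[a,b]$ with period $p$. It suffices to show that $a\le s$ and $t\le b$.

Let $y$ be a conjugate of $z$ without a border. There is a position $r'$ with $a+p\le r'<a+2p\le r$ and $x[r'-p,r'+p]=yy$. Suppose that $r'>s$. Then $r'$ has a witness $z'$ with $|z'|\le p$. If $|z'|<p$, then $z'$ is a border of $y$. If $|z'|=p$, then the period extends to position $r'-2p<a$, contrary to the choice of $a$. Hence $a\le r'\le s$.

The symmetric argument, with $b-2p<r'\le b-p$, gives $t\le b$. ∎

We now turn to automata. An *anchoring* of a DES is a sequence $A_1,\dots,A_g$ of disjoint sets of states, called *anchors*, such that every cycle contains an anchor and no walk leads from $A_j$ to $A_i$ for $i<j$. We allow $g=0$.

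A *link* is a walk, possibly of length zero, with no anchor among its inner states. Its inner states are distinct, so its length is at most $n$. A *thread* is a link of positive length with both ends in the same set $A_i$. We use three numbers:

- $\lambda$ is the number of links;
- $\tau$ is the number of anchors plus twice the number of threads;
- $\beta$ is the number of subsets of $Q$ with at most $\tau$ elements.

From now on, $Z$ consists of the conjugates of the roots of the nonempty observations of threads. By Lemma 5, *a quiet position is crossed by at most two occurrences of the observation of any thread*.

A *piece* is an observation of a link, a single observable event, or a factor of a power of a string from $Z$. Observations of links are closed under taking factors, and so are pieces.

**Lemma 7.** *There are at most $(\lambda\beta n)^{O(1)}$ relations $R_y$ where $y$ is a piece.*

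*Proof.* There are at most $\lambda+n$ pieces of the first two kinds. Choose a string without a border in each of the at most $\lambda$ conjugacy classes of $Z$. A piece of the third kind has the form $uz^jv$, where $z$ is a chosen string and $u,v$ are factors of $z$. Since $|z|\le n$, it suffices to show that $R_z$ has at most $n^2+\beta$ distinct powers.

Let $p=|z|$, and let $C_1,\dots,C_r$ be the cyclic components of the graph of $R_z$. We show that $r\le\tau$. The number $\pi$ in (1) then satisfies $\pi\le|C_1|\cdots|C_r|\le\beta$, as required.

For each $i$, choose a state $q_i\in C_i$ and a closed walk of $G$ from $q_i$ whose observation is a positive power of $z$. Repeat it in both directions to obtain an infinite walk $\omega_i$ with observation $\cdots zzz\cdots$. Number the positions by integers so that the copies of $z$ start at multiples of $p$.

The anchors of $\omega_i$ are mutually reachable, so $\omega_i$ is a concatenation of threads. We give it a *tag*. If it visits an anchor $q$ at position $0$, the tag is $(q,0)$. Otherwise, one of its threads crosses position $0$. If this thread starts in the anchor $q$ at position $s<0$, the tag is $(q,s\bmod p)$.

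Suppose that $\omega_i$ and $\omega_j$ have the same tag. They then visit a common state at positions congruent modulo $p$, and we can switch from either walk to the other at this state. Thus $q_i$ and $q_j$ reach each other by powers of $z$, and $i=j$.

It remains to count the tags. Each anchor gives one tag of the first kind. Consider a thread with observation $w$. If $|w|\ge p$, the first $p$ events of $w$ determine $s\bmod p$, because $z$ is primitive. If $|w|<p$, at most two occurrences of $w$ cross position $0$, since otherwise Lemma 5 yields a border of $z$. Hence there are at most $\tau$ tags. ∎

**Theorem 8.** *For every anchoring of a DES $G$,*
$$\operatorname{obs}(G)\le(\lambda\beta n)^{O(g+1)}\quad\text{and}\quad \operatorname{mon}(G)\le 2^{(g+2)^2\tau^2}(\lambda\beta n)^{O(g+1)}.$$

*Proof.* Let $h=g+2$. By Lemma 7, the concatenations of at most $4h$ pieces give $(\lambda\beta n)^{O(h)}$ relations, and hence at most that many estimates. Let $x$ be any other string over $\Sigma_o$.

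*Cutting the observation.* Put $t_0=|x|$. Given $t_j$, let $t'$ be the least position such that $x[t',t_j]$ is the observation of a link. Let $t_{j+1}$ be the greatest quiet position smaller than $t'$. By Lemma 6, $x[t_{j+1},t_j]$ is a concatenation of two pieces. By the choice of $t'$, it is not the observation of a link.

This defines $t_1>\dots>t_h$, because $t'=0$ in one of these steps would make $x$ a concatenation of fewer than $2h$ pieces. Starting from $s_0=0$, we define quiet positions $s_1<\dots<s_h$ symmetrically. We have $s_h<t_h$, since otherwise $x$ would be a concatenation of $4h$ pieces.

For a quiet position $t$, define a set of states $S(t)$ as follows. It contains all anchors. For every thread and every occurrence of its observation that crosses $t$ and starts at a position $i$, it also contains the state that the thread enters by its $(t-i)$-th observable transition. Then $|S(t)|\le\tau$.

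*Every walk with observation $x$ visits $S(t_j)$ at position $t_j$ for some $j\in\{1,\dots,h\}$.* For each set $A_i$ that the walk visits, call the part from the first to the last such visit a *stretch*. By the definition of an anchoring, a stretch contains no anchors outside $A_i$, so it is a single anchor or a concatenation of threads. The rest of the walk consists of at most $g+1$ links.

Each of these parts spans a closed interval of positions, and the intervals cover all positions of $x$. No link spans two of $t_1,\dots,t_h$, for then some $x[t_{j+1},t_j]$ would be the observation of a link. As $h=g+2$, some $t_j$ is spanned by a stretch. This stretch either visits an anchor at position $t_j$ or contains a thread crossing $t_j$. In both cases, it visits $S(t_j)$ at position $t_j$.

*Counting.* It follows that
$$IR_x=\bigcup_{j=1}^{h}X_jR_{x[t_j,|x|]},\qquad\text{where } X_j=S(t_j)\cap IR_{x[0,t_j]}.$$
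The right-hand side is determined by the $h$ sets $X_j$ and the relations of the $2h$ pieces that form $x[t_h,|x|]$. There are at most $\beta$ choices for each set, so Lemma 7 gives the first bound.

By symmetry, every walk with observation $x$ also visits some $S(s_i)$ at position $s_i$. Therefore
$$R_x=\bigcup_{i,j=1}^{h}R_{x[0,s_i]}\,B_{ij}\,R_{x[t_j,|x|]},\qquad\text{where } B_{ij}=R_{x[s_i,t_j]}\cap\bigl(S(s_i)\times S(t_j)\bigr).$$
This expression is determined by the relations of $4h$ pieces, by $2h$ sets of at most $\tau$ states, and by at most $h^2\tau^2$ bits describing the relations $B_{ij}$. This gives the second bound. ∎

## 5. Opacity Verification

We apply Theorem 8 with two different anchorings and then prove the dichotomy. The anchorings are used only in the analysis; the algorithm is always the ordinary construction of the observer. Throughout, $k\ge1$ is an integer.

### 5.1 Restriction on the number of transitions

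If all states are reachable, then $|\delta|+|I|\ge|Q|$. We first bound the difference.

**Theorem 9.** *If all states of $G$ are reachable and $|\delta|+|I|\le|Q|+k$, then $\operatorname{obs}(G)\le(2+n/k)^{O(k)}$.*

*Proof.* Define the weight of a state as its in-degree, increased by one if the state is initial. All weights are positive and their sum is at most $|Q|+k$. Let $A_1$ be the set of states of weight at least two. Then $|A_1|\le k$, and the weights in $A_1$ sum to at most $2k$. Every cycle contains an initial state or is entered from outside, so it meets $A_1$. Thus $A_1$ is an anchoring.

An inner state of a link has exactly one incoming transition. Hence a thread is determined by its last transition, and a link of positive length is determined by its last transition and its length. This gives $\tau\le5k$, $\lambda\le n^2+n$, and $\beta\le\binom{n+5k}{5k}\le(2+n/k)^{O(k)}$. Since $n\le(2+n/k)^k$, the result follows from Theorem 8. ∎

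In particular, the observer has $2^{o(n)}$ states if $k=o(n)$. For fixed $k$, a union of $k$ cycles of distinct prime lengths shows that an exponent linear in $k$ is necessary.

### 5.2 Restriction on the structure – cycles and diamonds

We now allow any number of additional transitions between components.

**Theorem 10.** *If $c(G)\le k$ and $d(G)\le k$, then $\operatorname{obs}(G)\le n^{O(k^2)}$ and $\operatorname{mon}(G)\le2^{O(k^4)}n^{O(k^2)}$. Current-state opacity of such systems is decidable in time $n^{O(k^2)}$.*

*Proof.* List the cyclic components $C_1,\dots,C_g$ in topological order; then $g\le k$. If $C_i$ is a single cycle, let $A_i$ consist of one of its states. Otherwise, let $A_i$ consist of the states with at least two outgoing transitions inside $C_i$. A cycle that is not its whole component has an edge leaving one of its vertices within the component, besides its own edges. Hence this is an anchoring.

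A thread stays in its component and is determined by its first transition. Thus $C_i$ has one thread in the first case and at most $2(|E(C_i)|-|V(C_i)|)$ threads in the second. There are no more anchors than threads, so $\tau\le6k$ and $\beta\le n^{6k}$. By Theorem 8, it remains to prove $\lambda\le n^{O(k)}$.

Let $H$ be the acyclic graph obtained by deleting the anchors. The inner states of a link form a path of $H$, so it suffices to count the paths of $H$. Call a path *unique* if no other path of $H$ has the same ends. Split an arbitrary path as
$$\rho_1e_1\,\rho_2e_2\cdots\rho_re_r\,\rho_{r+1},$$
where each $\rho_i$ is the longest unique prefix of the remaining part and each $e_i$ is an edge.

For each $i\le r$, some other path has the same ends as $\rho_ie_i$. Its part from the first departure from $\rho_ie_i$ to the first return forms a diamond with a subpath of $\rho_ie_i$. In a topological order of $H$, this diamond lies between the ends of $\rho_ie_i$. The diamonds with odd $i$, joined along the given path, therefore form a subdivision of $D_{\lceil r/2\rceil}$. Hence $r\le2k$.

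A path is determined by its ends and by $e_1,\dots,e_r$. Thus $H$ has at most $n^{2k+2}$ paths. ∎

The quadratic exponent is necessary. The reason is that $k$ cycles can measure $k$ numbers at a time, and further cycles can store the results of $k$ such measurements. We use the theorem of Chen et al. (2006): under ETH, the existence of a clique of size $t$ in an $N$-vertex graph cannot be decided in time $f(t)N^{o(t)}$ for any computable $f$.

**Theorem 11.** *Consider DESs with two events, both observable, that satisfy $c(G),d(G)\le k$.*

1. *Under ETH, current-state opacity cannot be decided in time $f(k)n^{o(k^2)}$ for any computable $f$.*
2. *There is a constant $\eta>0$ such that, for every sufficiently large $k$, arbitrarily large systems of this kind have $\operatorname{obs}(G)\ge n^{\eta k^2}$.*

*Proof.* Let $H$ be a simple undirected graph on $\{0,\dots,N-1\}$. After adding vertices adjacent to all others, we may assume that the clique sought has size $m^2$ with $m\ge2$. Below, the indices $i,j,\alpha,\gamma$ range over $1,\dots,m$.

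Let $p_1,\dots,p_m$ be the smallest $m$ odd primes that are at least $N$. Encode the triples $(i,\alpha,v)$ with $0\le v<p_\alpha$ by distinct elements $\langle i,\alpha,v\rangle$ of $\mathbb Z_L$, where $L$ is the least sufficient power of two. All these numbers are polynomial in $N+m$.

We use the observable events $a,b_0,\dots,b_{2m+1}$. A string is *well formed* if it equals
$$b_0\,a^{\ell_1}b_1\,a^{\ell_2}b_2\cdots a^{\ell_{2m+1}}b_{2m+1}$$
with all exponents divisible by $L$. Such a string defines two arrays
$$y(i,\alpha)=\ell_i\bmod p_\alpha,\qquad y'(j,\gamma)=\ell_{m+j+1}\bmod p_\gamma.$$
By the Chinese remainder theorem, all choices of these residues occur. Two entries $y(i,\alpha)$ and $y'(j,\gamma)$ *conflict* in either of two cases:

- $(i,\alpha)=(j,\gamma)$ and the entries differ;
- $(i,\alpha)\ne(j,\gamma)$ and the entries are not adjacent vertices of $H$.

A well-formed string without conflicts exists if and only if $H$ has a clique of size $m^2$.

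The DES has two disjoint parts. The first consists of an initial state, $2m+1$ cycles of length $L$ under $a$, and the only secret state, joined in series by $b_0,\dots,b_{2m+1}$. It reaches the secret state exactly on the well-formed strings.

The second part has an initial state $\iota$ and the only non-secret state $q_f$, both with self-loops under all events. It also has cycles $M_\alpha=\mathbb Z_{p_\alpha}$, $S_t=\mathbb Z_L$ for $2\le t\le2m$, and $T_\gamma=\mathbb Z_L\times\mathbb Z_{p_\gamma}$. On these cycles, $a$ adds one to every coordinate. The remaining transitions, with $r\in\mathbb Z_L$, are
$$\iota\xrightarrow{b_{i-1}}M_\alpha[0],\qquad M_\alpha[v]\xrightarrow{b_i}S_{i+1}[\langle i,\alpha,v\rangle],$$
$$S_t[r]\xrightarrow{b_t}S_{t+1}[r]\quad(t<2m),\qquad S_{m+j}[r]\xrightarrow{b_{m+j}}T_\gamma[r,0],$$
and
$$T_\gamma[\langle i,\alpha,v\rangle,v']\xrightarrow{b_{m+j+1}}q_f$$
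whenever the values $y(i,\alpha)=v$ and $y'(j,\gamma)=v'$ conflict.

On a well-formed string, a walk from $\iota$ to $q_f$ first measures one entry $y(i,\alpha)$ in $M_\alpha$. It carries the code of this entry through the cycles $S_t$, where each block of $a$'s returns it to the same element. It then measures one entry $y'(j,\gamma)$ in $T_\gamma$. Any two entries can be chosen in this way, so $q_f$ is reached exactly if there is a conflict. The system is therefore opaque if and only if $H$ has no clique of size $m^2$.

The system has $10m+6$ cycles and $6m+4$ components. Each component is a cycle or a single state, and so contains no diamond. Every diamond thus leads from one component to a later one, which gives $d\le6m+4$. After applying Lemma 4, we obtain a system with two events, of size polynomial in $N+m$, with $c,d\le10m+6$. This proves the first claim.

For the second claim, fix $m$ and let $N$ grow, so that eventually $p_m\le2N$. The size of the system is then at most $N^2$ times a constant depending on $m$. After the prefix of a well-formed string ending with $b_m$, the estimate meets $S_{m+1}$ exactly in the elements $\langle i,\alpha,y(i,\alpha)\rangle$. Hence there are at least $N^{m^2}$ estimates. Taking $m=\lfloor(k-6)/10\rfloor$ completes the proof. ∎

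### 5.3 Restriction on the structure – topological classes

We now show that Theorem 10 covers every tractable topological class, unless PTime = NP. We first describe what a graph with many cycles must contain.

An *$m$-flower* consists of an out-tree, an in-tree, and $m$ further edges called *petals*. The two trees share their root and no other vertex, and either may consist of the root alone. Each petal leads from a vertex of the out-tree to a vertex of the in-tree. The simplest example is one vertex with $m$ loops.

**Lemma 12.** *For every $m\ge1$, every graph with sufficiently many cycles contains $m$ vertex-disjoint cycles, a subdivision of $D_m$, or an $m$-flower.*

*Proof.* We use the fact that among $ab$ intervals of a finite linear order, either $a$ have a common element or $b$ are pairwise disjoint.

Suppose that a graph contains none of the three structures. Delete the edges between its components, which preserves all cycles. An *exit* of a cycle $Y$ is an edge outside $Y$ that starts on $Y$. We first show that every cycle has fewer than $M=3m^3$ exits.

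Suppose that $Y$ has $M$ exits. In its component, fix a forest of shortest paths leading from all other vertices to $Y$. An exit $e$ starts at a vertex $u_e$. Follow $e$ and then the forest until $Y$ is reached at a vertex $r_e$, and call this walk the *ear* of $e$. Ears with different ends $r_e$ have no common inner vertex. The *arc* of $e$ is the set of edges of $Y$ leading from $u_e$ to $r_e$, and is all of $Y$ if $u_e=r_e$.

Assume first that some edge $e_0$ of $Y$ belongs to $m^2$ arcs. For the corresponding exits, $r_e$ precedes or equals $u_e$ on the path $Y-e_0$. Consider the subpaths from $r_e$ to $u_e$. If $m$ of them are disjoint, they form $m$ disjoint cycles with their ears. Otherwise, $m$ of them contain a common vertex $v$, and their exits are the petals of a flower. Its out-tree is the part of $Y-e_0$ from $v$ on. Its in-tree is the part up to $v$ together with the forest edges of the ears.

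Assume now that every edge belongs to fewer than $m^2$ arcs. Discard the arcs containing one fixed edge. At least $2m^3$ arcs remain, and they are intervals of edges of a path, so $2m$ of them are edge-disjoint. These have different ends $r_e$, and each forms a diamond with its ear. Taking every second one gives a subdivision of $D_m$.

Both cases are contradictory, which proves the bound on exits. Now take a maximal family of disjoint cycles; it has fewer than $m$ members. Every other cycle uses an exit of a member, and so passes through one of fewer than $mM$ vertices. A cycle through a given vertex is determined by its choices at vertices of out-degree at least two. It has fewer than $M$ such vertices, each of out-degree at most $M$. The graph therefore has at most $m+mM^{M+1}$ cycles. ∎

A reduction has to construct its flowers, so we need the following lemma.

**Lemma 13.** *If a topological class contains an $m$-flower for every $m$, then an $m$-flower in the class can be constructed in time polynomial in $m$.*

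*Proof.* Take a large flower in the class. Subdivide each petal twice and regard the middle edge as the petal, so that the petals join distinct leaves. To *restrict* the flower to a set of petals, keep only these petals and their tree paths to and from the root. Then smooth every non-root tree vertex with one child. The result is again in the class.

A tree with sufficiently many leaves has a vertex with many children or a branch with many branching vertices. It can therefore be restricted to a large star or to a large *comb*, that is, a path with two leaves at its last vertex and one leaf at each other vertex. The star or comb starts at the root or is joined to it by one edge.

Apply this first to the out-tree and then to the in-tree; restrictions of stars and combs are again stars and combs. If both trees are combs, the Erdős–Szekeres theorem gives a further large restriction in which the petals preserve or reverse the order of the leaves.

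We obtain finitely many types of flowers, and a flower is determined by its type and its number of petals. One type occurs in the class with arbitrarily many petals. Deleting petals other than the first and the last preserves the type. Hence this fixed type occurs for every $m\ge2$, and the algorithm outputs it. ∎

The next reduction represents states by lengths of blocks of one event. Related encodings were used by Kao et al. (2008) and by Mika and Szykuła (2021).

**Lemma 14.** *Let a topological class contain an $m$-flower for every $m$. For DESs with transition graphs in the class, current-state opacity is PSpace-hard and $\operatorname{obs}(G)$ is not polynomially bounded. This holds with two observable events, one unobservable event, and $Q_{NS}=Q\setminus Q_S$.*

*Proof.* We reduce from universality of nondeterministic automata over $\{0,1\}$, which is PSpace-complete (Stockmeyer and Meyer, 1973). Let $\mathcal A$ have states $1,\dots,N-1$, initial states $I_{\mathcal A}$, and marked states $F$. By adding a state, we may assume that some non-initial state $q_f\in F$ has self-loops under both events.

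Let $J=\{-N,\dots,-1\}\cup\{N+1,\dots,2N\}$. Let $\Delta$ consist of the following triples, where $\sigma\in\{0,1\}$:

- the transitions of $\mathcal A$;
- $(0,\sigma,0)$ and $(N,\sigma,N)$;
- $(i,\sigma,j)$ for all $i\in J$ and $0\le j\le N$.

Construct a $|\Delta|$-flower by Lemma 13 and label its trees with an unobservable event. For each $(i,\sigma,j)\in\Delta$, subdivide one petal so that it spells
$$a^{2N-i}\,\sigma\,a^{j+1},$$
where $a$, $0$ and $1$ are observable. The state entered by $\sigma$ has *value* $j$, and no other state has a value. The initial states are those with values in $I_{\mathcal A}\cup\{0,N\}$. The secret states are those with values outside $F$. All other states are non-secret.

The estimate of an observation ending with $a$ contains no state with a value, so it cannot violate opacity. Every other observation is a sequence of blocks $a^\ell\sigma$, and its estimate contains only states with values. Let $V$ be the set of these values. A further block $a^\ell\sigma$ changes $V$ to
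$$V'=\{j'\mid (j+s,\sigma,j')\in\Delta\text{ for some }j\in V\},\qquad\text{where } s=2N+1-\ell .$$

Suppose that $0,N\in V$, as is true initially. There are three cases.

- If $s=0$, then $V'$ consists of $0$, $N$, and the $\sigma$-successors in $\mathcal A$ of the other elements of $V$.
- If $0<|s|\le2N$, then $s\in J$ or $N+s\in J$, and so $V'=\{0,\dots,N\}$.
- If $|s|>2N$, then $V'=\emptyset$.

Thus every nonempty $V$ contains $0$ and $N$. Once a block with $s\ne0$ has occurred, $V$ is always empty or contains $q_f$, and opacity is not violated. If all blocks have $s=0$, the estimate contains a secret state of value $0$. It contains a non-secret state exactly if $\mathcal A$ accepts the sequence of the events $\sigma$.

The DES is therefore opaque if and only if $\mathcal A$ is universal. It also has at least as many estimates as $\mathcal A$ has reachable subsets, and these can be exponentially many. Lemma 4 reduces the number of observable events to two. ∎

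**Theorem 15.** *Let $\mathcal C$ be a topological class. Consider the DESs with transition graphs in $\mathcal C$ and arbitrary sets of initial states.*

1. *If $c$ and $d$ are bounded on $\mathcal C$, the observers have polynomial size and current-state opacity is in PTime.*
2. *Otherwise, the observers are not of polynomial size and current-state opacity is coNP-hard. This holds even with two observable events, one unobservable event, and $Q_{NS}=Q\setminus Q_S$.*

*Proof.* The first claim follows from Theorem 10. If $c$ or $d$ is unbounded, then Lemma 12 and the closure properties show that $\mathcal C$ contains all disjoint unions of cycles, or all graphs $D_m$, or an $m$-flower for every $m$. Lemma 14 settles the last case. In the other two, we use known reductions from unsatisfiability of a 3-CNF formula $\varphi$ over $x_1,\dots,x_m$. We assume that $\varphi$ has at least one clause and that no clause contains a variable twice.

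For disjoint cycles, we follow Stockmeyer and Meyer (1973). Let $p_i$ be the $i$-th prime. A number $t$ represents the assignment in which $x_i$ is true exactly if $p_i$ divides $t$. For each clause, take a cycle under an observable event $a$ whose length is the product of the primes of its variables. Its state $0$ is initial. Its state $t$ is secret if $t$ satisfies the clause, and is non-secret otherwise. The estimate of $a^t$ violates opacity exactly if $t$ satisfies $\varphi$.

For chains of diamonds, we follow Balun and Masopust (2019). Write an assignment as $\sigma_10\,\sigma_20\cdots\sigma_m0$, with both events observable. For each clause, take a path with some doubled edges that spells exactly the assignments falsifying the clause. Add one such path spelling all assignments, and make its last state the only secret state. All other states are non-secret, and the first state of each path is initial. The transition graph is a subgraph of a sufficiently long chain of diamonds. An estimate violates opacity exactly if the observation is a satisfying assignment.

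In both constructions, the formula $x_1\wedge\dots\wedge x_m$ yields a system of size polynomial in $m$ with at least $2^m$ estimates. ∎

## 6. Consequences

The upper bound extends to the other standard notions of opacity. Let $c(G),d(G)\le k$, and let $U_y$ be the set of states from which the observation $y$ is possible. The sets $U_y$ are the estimates of the reversed system with all states initial. By Theorem 10, breadth-first search lists them in time $n^{O(k^2)}$, each with the length of a shortest corresponding $y$.

- *Initial-state opacity* requires that every $U_y$ containing a secret initial state also contain a non-secret one. It is decidable in time $n^{O(k^2)}$.
- *$K$-step opacity* requires, for all $x$ and all $y$ with $|y|\le K$, that $IR_x\cap U_y$ meet $Q_{NS}$ whenever it meets $Q_S$. It is decidable in time $n^{O(k^2)}$, and so is *infinite-step opacity*, the case $K=\infty$.
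- *Initial-and-final-state opacity* requires that every $R_x$ containing a secret pair also contain a non-secret pair. It is decidable in time $2^{O(k^4)}n^{O(k^2)}$ by listing the relations $R_x$.
- *Language-based opacity* is an inclusion between the observations of two regular languages. For fixed $k$, it is in PTime as soon as the automaton of the non-secret language satisfies $c,d\le k$. It suffices to search the product of its observer with the automaton of the secret language, which may be arbitrary.

Current-state opacity is a special case, on the same transition graph, of initial-and-final-state opacity and of $K$-step opacity with $K$ given in the input. The dichotomy of Theorem 15 therefore holds for these two problems as well.

Theorem 9 also extends the polynomial bounds of Kao et al. (2008) from two strings to any fixed number. If nonempty strings $w_1,\dots,w_k$ have total length $n$, the natural automata for $\{w_1,\dots,w_k\}^*$ and $w_1^*\cdots w_k^*$ satisfy $|\delta|+|I|=|Q|+k$. Both languages thus have deterministic automata with $(2+n/k)^{O(k)}$ states.

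The upper bounds need no closure assumptions and hold for any set of initial states. The hardness part of Theorem 15 uses both the closure of the class and the freedom to choose the initial states. Indeed, suppose that the root of a subdivided flower is the only initial state. Every computation is then a closed walk at the root followed by one of polynomially many paths. If the observation of such a path also leads to a non-secret state, so does the observation of the whole computation. It suffices to test these paths, and current-state opacity is in PTime. A classification of graphs with a prescribed initial state must therefore include further tractable cases, and we leave it open.
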